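# The Price of Robustness in High-Dimensional Group Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study synchronization over a compact group of $d\times d$ orthogonal matrices. Every measurement carries Gaussian noise of variance $\sigma^2$ per entry, and an adversary replaces a small fraction $q$ of the measurements at each node. On expanders of degree $\Delta$, we give a polynomial-time reweighting algorithm with error $O(\sigma d/\sqrt\Delta+\sigma q\sqrt{\log(e/q)})$, provided that $\Delta\gtrsim q^2\sigma^4d^2$. For $SO(d)$ this error is minimax optimal up to the logarithmic factor. The degree condition is not needed statistically. We prove that low-degree polynomial estimators do need it, up to polylogarithmic factors, whenever $q\sigma$ is at least polylogarithmic. Corruption thus opens a polynomial statistical-computational gap, in the low-degree sense, in a problem that otherwise has none. Finally, a cycle consistency test nearly closes this gap when $d$ is a high power of the number of nodes.

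## 1 Introduction

Synchronization asks for the states of $n$ objects, such as orientations or labelings of features, given relative states along the edges of a graph. Typically all of these measurements are noisy and some are entirely wrong. Spectral and semidefinite methods can average out noise so strong that a single measurement is almost useless. The cycle-edge message passing (CEMP) method of Lerman and Shi [13] removes adversarial outliers for any compact group, but its guarantees require individually accurate inliers. This paper asks how much noise can be tolerated in the presence of an adversary, and with what accuracy.

Section 1.1 states the model, Section 1.2 describes the answer, and Section 1.3 lists the contributions.

### 1.1 Problem Formulation

Let $\mathcal G$ be a closed subgroup of $O(d)$ for which a nearest-point projection $\Pi_{\mathcal G}$ can be computed. Examples are $O(d)$, $SO(d)$ and the permutation matrices. Let $G([n],E)$ be a graph with Laplacian $L_G$. Unless stated otherwise, we assume that

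$$\max_i\deg(i)\le\Delta,\qquad \lambda_2(L_G)\ge\Delta/2,\qquad \Delta\ge\log^3(nd).\tag{1}$$

This covers complete graphs, and Erdős–Rényi and random regular graphs of polylogarithmic or larger degree. No short cycles are required.

The unknowns are $g_1^*,\dots,g_n^*\in\mathcal G$, and $X_{ij}^*=g_i^*g_j^{*T}$. The clean measurements are

$$Y^0_{ij}=X^*_{ij}+\sigma W_{ij},\qquad ij\in E,$$

where the matrices $W_{ij}=W_{ji}^T$, $i<j$, have independent $N(0,1)$ entries. An adversary who sees $g^*$ and $W$ chooses a set $E_b\subseteq E$ with at most $q\Delta$ edges at each node. It replaces the measurements on $E_b$ by arbitrary matrices. We observe the result $Y_{ij}=Y_{ji}^T$, and write $E_g=E\setminus E_b$. The parameters $\sigma,q,\Delta$ are known, and $k=q\Delta$ is a positive integer.

The error of an estimate $g\in\mathcal G^n$ is

$$\operatorname{err}(g)=\frac1n\Big(\sum_{i,j=1}^n\|g_ig_j^T-X^*_{ij}\|_F^2\Big)^{1/2}\le2\sqrt d .$$

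We speak informally of *recovery* when $\operatorname{err}(g)^2$ is a sufficiently small fraction of $d$. The relevant rate is

$$\delta=\frac{\sigma d}{\sqrt\Delta}+\sigma q\sqrt{\log(e/q)}.$$

The letters $c,C$ denote positive absolute constants that may change between lines, and $\|\cdot\|$ is the operator norm.

### 1.2 Short Description of the Results

Take $\mathcal G=SO(d)$ and $\Delta\ge d^2/q^2$, so that corruption dominates the rate $\delta$. Up to logarithmic factors, the largest noise variances that allow recovery are as follows.

| Setting | Largest $\sigma^2$ |
|---|---|
| No corruption, with or without a time limit | $\Delta/d$ |
| Corruption, unlimited time | $d/q^2$ |
| Corruption, polynomial time (with a matching low-degree lower bound) | $\min\{d/q^2,\ \sqrt\Delta/(qd)\}$ |
| Corruption, methods that need individually accurate inliers | $1/d$ |

For example, take the complete graph, a small fixed $q$, and $d\approx\sqrt n$. Recovery is possible up to $\sigma^2\asymp\sqrt n$ with or without corruption, and without corruption it is efficient. With corruption, the low-degree threshold drops to $\sigma^2=n^{o(1)}$.

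The heuristic reason is that the adversary can put about $-X_{ij}^*/q$ on a random $q$-fraction of the edges. This cancels the mean of the data. The signal survives in the matrix with blocks $Y_{ij}\otimes Y_{ij}$, where it has size $\Delta/q$ against noise of size $\sigma^2d\sqrt\Delta$.

### 1.3 Contribution of This Work

**Dimension-free robustness:** Theorem 1 gives an efficient algorithm with error $O(\delta)$ against every adversary. The corruption term of $\delta$ does not depend on $d$, although the noise on one edge has Frobenius norm about $\sigma d$.

**Statistical limits:** Theorem 2 determines the minimax error for $SO(d)$ and $O(d)$ up to a factor $\sqrt{\log(e/q)}$.

**A computational threshold caused by corruption:** Theorem 3 is a low-degree lower bound that matches the condition of Theorem 1. It holds on every graph and allows $d$ to grow polynomially with $n$.

**The role of cycles:** Theorem 4 shows that cycle consistency bypasses this condition in very high dimension, even when each measurement is dominated by noise.

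### 1.4 Organization of the Paper

Section 2 reviews earlier work. Section 3 presents the algorithm, and Section 4 proves Theorems 1 and 2. Section 5 proves the computational lower bound, Section 6 treats the cycle test, and Section 7 lists what remains open. The appendix contains the more standard proofs.

## 2 Related Works

### 2.1 Synchronization with Noise or with Outliers

Spectral and semidefinite methods for synchronization go back to Singer [23]. Under Gaussian noise without corruption, Gao and Zhang [9] found the exact minimax risk in bounded dimension, Ling [15] analyzed the generalized power method, and Perry et al. [19] developed approximate message passing.

Wang and Singer [24] and Liu, Li and So [16] treat uniformly random outliers. Lerman and Shi [13] and Maunu and Lerman [17] treat adversarial ones. The stability theorems of [13] estimate corruption levels up to the noise level of a single edge. For $SO(d)$ in our model, they are informative only when $\sigma^2\lesssim1/d$. Our alternation between reweighting and weighted least squares follows the scheme of [22], with a different rule for the weights.

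Strong noise and an adversary have been handled together for $\mathbb Z_2$ synchronization and community detection [8, 10]. The gap studied here needs growing dimension and does not appear for $\mathbb Z_2$.

### 2.2 High-Dimensional Robust Statistics

Efficient robust mean estimation in high dimension began with [6, 12]. Our objective (4) applies the covariance criterion of [6] at every node. It does not suffice here, since the samples at a node can be formed only after its neighbors have been estimated.

The closest analogue of our gap concerns robust sparse mean estimation. There, efficient algorithms [1] appear to need quadratically more samples than are statistically necessary [3, 7]. The idea of hiding a signal by matching moments is taken from [7].

### 2.3 Low-Degree Lower Bounds

Kireeva, Bandeira and Kunisky [11] and Li [14] give low-degree evidence for the spectral threshold in synchronization without corruption. The latter covers $O(d)$ with $d=n^{o(1)}$. We use the cumulant bound of Schramm and Wein [21]. Our cumulant estimate adapts integration by parts as in [18], and our counting argument is a form of the genus expansion of matrix integrals [5].

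## 3 Tensor-Square Reweighting

Section 3.1 defines a convex set of edge weights, and Section 3.2 states the algorithm.

### 3.1 Admissible Weights

For a symmetric $d^2\times d^2$ matrix $\Sigma$ and $Z\in\mathbb R^{d\times d}$, put $\Sigma[Z]=\operatorname{vec}(Z)^T\Sigma\operatorname{vec}(Z)$. Define the rearrangement $\Sigma^\sharp_{(a,a'),(b,b')}=\Sigma_{(a,b),(a',b')}$. Then $(\operatorname{vec}Z\operatorname{vec}Z^T)^\sharp=Z\otimes Z$, and

$$\Sigma[AF^T]=\langle A\otimes A,\ \Sigma^\sharp(F\otimes F)\rangle.\tag{2}$$

Consider families $(\Sigma_{ij})_{ij\in E}$ with $\Sigma_{ji}[Z]=\Sigma_{ij}[Z^T]$. Let $\mathcal T(\Sigma)$ be the symmetric $nd^2\times nd^2$ matrix with blocks $(\Sigma_{ij}-\sigma^2I)^\sharp$ on edges and zero blocks elsewhere. Set

$$\tau=C_0(\Delta+\sigma^2d\sqrt\Delta),$$

where $C_0\ge1$ is an absolute constant fixed by Lemma 1. Symmetric weights $w\in[0,1]^E$ are *admissible* if, for some such family,

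$$\sum_{j:\,ij\in E}(1-w_{ij})\le k\ \ \text{for all }i,\qquad \Sigma_{ij}\succeq w_{ij}\operatorname{vec}(Y_{ij})\operatorname{vec}(Y_{ij})^T,\qquad \|\mathcal T(\Sigma)\|\le\tau.\tag{3}$$

The slack in $\Sigma_{ij}$ stands in for clean measurements that the adversary erased.

Like cycle inconsistencies, condition (3) can be evaluated without estimating any group element. Indeed, along a cycle the product of the blocks $Y_{ij}\otimes Y_{ij}$ has trace $(\operatorname{Tr}\prod Y_{ij})^2$, so the norm constraint acts as an aggregate test of centered squared cycle traces.

### 3.2 Description of the Algorithm

For edge weights $w$ and blocks $M_{ij}$, let $w\circ M$ have blocks $w_{ij}M_{ij}$ on edges and zero blocks elsewhere. We view $g\in\mathcal G^n$ as an $nd\times d$ matrix, so that $X^*=g^*g^{*T}$.

**Algorithm 1.** Start from any $g(0)\in\mathcal G^n$. Given $g=g(t)$, perform the following steps.

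1. *Reweight.* Choose admissible weights $w$ that minimize
$$\Phi_g(w)=\sum_i\ \max_{\|A\|_F=1}\ \sum_{j:\,ij\in E}w_{ij}\langle Y_{ij}g_j-g_i,A\rangle^2.\tag{4}$$
2. *Synchronize.* Maximize $\langle w\circ Y,X\rangle$ over $X\succeq0$ with diagonal blocks $X_{ii}=I_d$.
3. *Round.* For each $a\in[n]$, form $g^{(a)}_i=\Pi_{\mathcal G}(X_{ia})$. Let $g(t+1)$ be the candidate that minimizes $\|g^{(a)}g^{(a)T}-X\|_F$.

The function $\Phi_g$ is a sum of largest eigenvalues of matrices linear in $w$. Thus the first two steps are semidefinite programs of size polynomial in $n$ and $d$. As is customary, we analyze their exact solutions.

## 4 Theory for Adversarial Corruption with Noise

Section 4.1 states the guarantees and Section 4.2 collects preliminaries. Section 4.3 bounds the influence of the corrupted edges, and Section 4.4 completes the proofs.

### 4.1 Main Results

**Theorem 1.** *There are $c,C>0$ with the following property. Assume (1), $q\le c$ and*

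$$q\sigma^2d\le c\sqrt\Delta.\tag{5}$$

*With probability at least $1-1/n$, for every choice of the adversary, Algorithm 1 satisfies*

$$\operatorname{err}(g(t))\le2^{1-t}\sqrt d+C\delta\qquad\text{for all }t\ge0.$$

**Theorem 2.** *Assume (1) and $q\le1/16$.*

*(a) Without assuming (5), some estimator has error at most $C\delta$ with probability at least $1-1/n$.*

*(b) Let $\mathcal G$ be $SO(d)$ or $O(d)$ with $d\ge2$, and let $q\Delta\ge C\log n$. For every estimator $\hat g$, there are a ground truth and an adversary for which*

$$\mathbb E\operatorname{err}(\hat g)^2\ge c\min\{d,\ \sigma^2(d^2/\Delta+q^2)\}.$$

### 4.2 Preliminaries

Sums $\sum_{ij}$ run over both orientations of every edge. A *block column* of width $r$ is a stack $F$ of matrices $F_1,\dots,F_n\in\mathbb R^{d\times r}$, and we write $|F|=\max_j\|F_j\|$. A *mask* is a symmetric $u\in[0,1]^E$ with $\sum_ju_{ij}\le2k$ for all $i$. Let $\Sigma^0_{ij}=\operatorname{vec}(Y^0_{ij})\operatorname{vec}(Y^0_{ij})^T$.

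All the randomness enters through the next lemma, which is proved in Appendix A.1.

**Lemma 1.** *With probability at least $1-1/n$, we have $\|\mathcal T(\Sigma^0)\|\le\tau$, and the following hold for all masks $u$ and all block columns $A,F$ of width $d$ with $\max_i\|A_i\|_F\le1$ and $|F|\le1$:*

$$\Big|\sum_{ij}\big(\langle W_{ij},A_iF_j^T\rangle^2-\|A_iF_j^T\|_F^2\big)\Big|\le Cn(d^2+d\sqrt\Delta),\tag{6}$$

$$k\sigma^2\sum_{ij}u_{ij}\langle W_{ij},A_iF_j^T\rangle^2\le Cn\Delta^2\delta^2,\tag{7}$$

$$\sigma\|((1-u)\circ W)F\|_F\le C\sqrt n\,\Delta\delta.\tag{8}$$

We work on this event for the rest of Section 4. The indicator $w^*$ of $E_g$ is then admissible, with witness $\Sigma^0$.

**Lemma 2.** *Let $q\le1/16$, let $1-v$ be a mask, and let $V$ be a block column with $V_iV_i^T=I_d$. There is a matrix $U$ with $UU^T=I_d$ such that $H=V-g^*U$ satisfies*

$$\langle v\circ X^*,X^*-VV^T\rangle\ge\frac\Delta8\|H\|_F^2,\qquad\|VV^T-X^*\|_F\le2\sqrt n\|H\|_F.$$

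*Proof.* Put $P_i=g_i^{*T}V_i$. The Laplacian with weights $v$ has second eigenvalue at least $\Delta/2-4k\ge\Delta/4$. The inner product therefore equals

$$\frac12\sum_{ij}v_{ij}\|P_i-P_j\|_F^2\ \ge\ \frac{\Delta}{8n}\sum_{i,a=1}^n\|P_i-P_a\|_F^2.$$

Take $U=P_a$ for the best $a$. The second bound follows from $VV^T-X^*=HV^T+g^*UH^T$, since $\|V\|,\|g^*\|\le\sqrt n$. ∎

**Lemma 3.** *Step 3 returns an estimate with error at most $6\|X-X^*\|_F/n$.*

*Proof.* Let $s=\|X-X^*\|_F$. Some $a$ has $\sum_i\|X_{ia}-X_{ia}^*\|_F^2\le s^2/n$. Since $X^*_{ia}\in\mathcal G$, we get $\|g^{(a)}-g^*g_a^{*T}\|_F\le2s/\sqrt n$, and so $\|g^{(a)}g^{(a)T}-X^*\|_F\le4s$. The Gram matrix of the selected candidate is then within $5s$ of $X$, and within $6s$ of $X^*$. ∎

### 4.3 The Influence of Corrupted Edges

For admissible $w$, define

$$N=w\circ(Y-X^*),\qquad u_{ij}=1-w_{ij}\mathbf 1_{\{ij\in E_g\}},\qquad\eta=\sqrt{q\tau/\Delta}\ge\sqrt q.$$

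Note that $u$ is a mask. The operator norm of $N$ may exceed that of the signal. The following weaker property will be enough.

**Lemma 4.** *For every admissible $w$ and every block column $F$ of any width,*

$$\|NF\|_F\le C\eta\Delta\|F\|_F+C\sqrt n\,\Delta\delta\,|F|.$$

*Proof.* Appendix A.2 reduces the claim to width $d$. By scaling and continuity, assume that $|F|=1$ and that $f_j=\|F_j\|_F>0$ for all $j$.

Let $B$ be the restriction of $w\circ Y$ to $E_b$. The matrix $N-B$ is the sum of $\sigma(1-u)\circ W$, which is controlled by (8), and a matrix of norm at most $k\le\eta\Delta$. It remains to bound $\|BF\|_F$.

Define

$$h_i^2=\frac1k\sum_{j:\,ij\in E_b}f_j^2,\qquad\theta_{ij}=\frac{h_i^2}{(h_i+f_j)^2}\in[0,1].$$

Then $\sum_ih_i^2\le\|F\|_F^2$ and $\sum_{j:\,ij\in E_b}\theta_{ij}^{-1}\le4k$. Choose $A_i$ of unit Frobenius norm with $\langle(BF)_i,A_i\rangle=\|(BF)_i\|_F$, and put $Z_{ij}=A_iF_j^T$. Cauchy–Schwarz at each node gives

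$$\|BF\|_F^2\le4k\sum_{ij\in E_b}\theta_{ij}w_{ij}\langle Y_{ij},Z_{ij}\rangle^2.\tag{9}$$

By (3), on every edge

$$\mathbf 1_{\{ij\in E_b\}}w_{ij}\langle Y_{ij},Z_{ij}\rangle^2\le(\Sigma_{ij}-\Sigma^0_{ij})[Z_{ij}]+u_{ij}\langle Y^0_{ij},Z_{ij}\rangle^2.\tag{10}$$

We multiply (10) by $\theta_{ij}$ and sum over all edges.

For the first term, set $P_i(s)=h_i^2e^{-sh_i}A_i\otimes A_i$ and $Q_j(s)=e^{-sf_j}F_j\otimes F_j$. By (2) and the identity $x^{-2}=\int_0^\infty se^{-sx}ds$,

$$\sum_{ij}\theta_{ij}(\Sigma_{ij}-\Sigma^0_{ij})[Z_{ij}]=\int_0^\infty s\,\big\langle P(s),(\mathcal T(\Sigma)-\mathcal T(\Sigma^0))Q(s)\big\rangle\,ds.$$

We have $\int s\|P(s)\|_F^2ds=\frac14\sum_ih_i^2$ and $\int s\|Q(s)\|_F^2ds=\frac14\sum_jf_j^2$. The matrix in the middle has norm at most $2\tau$. Hence the first term contributes at most $\frac\tau2\|F\|_F^2$.

For the second term, use $\theta_{ij}\le1$ and $|\langle X^*_{ij},Z_{ij}\rangle|\le f_j$. It contributes at most

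$$4k\|F\|_F^2+2\sigma^2\sum_{ij}u_{ij}\langle W_{ij},Z_{ij}\rangle^2.$$

Substituting in (9) and applying (7) yields

$$\|BF\|_F^2\le(2k\tau+16k^2)\|F\|_F^2+Cn\Delta^2\delta^2.$$

Finally, $k^2\le k\tau=\eta^2\Delta^2$. ∎

Minimizing $\Phi_g$ gives a better bound in the single direction $F=g$.

**Lemma 5.** *Let $g\in\mathcal G^n$ satisfy $\|g-g^*\|_F\le\sqrt n\,\epsilon$, and let $w$ minimize $\Phi_g$ among admissible weights. Then*

$$\|Ng\|_F\le C\sqrt n\,\Delta\big(\delta+\sqrt q\,\epsilon+\sqrt{\delta\epsilon}\big).$$

*Proof.* Put

$$r_{ij}=X^*_{ij}g_j-g_i,\qquad z_{ij}=Y_{ij}g_j-g_i,\qquad z^0_{ij}=\sigma W_{ij}g_j+r_{ij}.$$

Then $z_{ij}=z^0_{ij}$ on $E_g$, and $\sum_{ij}\|r_{ij}\|_F^2\le4n\Delta\epsilon^2$.

Let the $A_i$ have unit Frobenius norm, so that $\|A_ig_j^T\|_F=1$. Expand the square below and use (6), with Cauchy–Schwarz for the cross term. This gives

$$\Big|\sum_{ij}\langle z_{ij}^0,A_i\rangle^2-2|E|\sigma^2\Big|\le\rho:=Cn\big(\sigma^2d^2+\sigma^2d\sqrt\Delta+\sigma\Delta\epsilon+\Delta\epsilon^2\big).$$

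In particular, $\Phi_g(w)\le\Phi_g(w^*)\le2|E|\sigma^2+\rho$. Subtracting the contribution of the good edges, we obtain

$$\sum_{ij\in E_b}w_{ij}\langle z_{ij},A_i\rangle^2\le2\rho+\sum_{ij}u_{ij}\langle z^0_{ij},A_i\rangle^2.$$

Choose $A_i$ parallel to $\sum_{j:\,ij\in E_b}w_{ij}z_{ij}$. Apply Cauchy–Schwarz, (7), and the bounds $q\sigma\le\delta$ and $\sigma d/\sqrt\Delta\le\delta$. The result is

$$\sum_i\Big\|\sum_{j:\,ij\in E_b}w_{ij}z_{ij}\Big\|_F^2\le Cn\Delta^2(\delta^2+\delta\epsilon+q\epsilon^2).$$

To finish, write

$$(Ng)_i=\sigma\big(((1-u)\circ W)g\big)_i+\sum_{j:\,ij\in E_b}w_{ij}(z_{ij}-r_{ij}).$$

The first part is bounded by (8). The part involving $r_{ij}$ has total squared norm at most $4kn\Delta\epsilon^2$. ∎

### 4.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $g=g(t)$ and $\epsilon=\operatorname{err}(g)$. By averaging, some $a$ has $\|g-g^*g_a^{*T}g_a\|_F\le\sqrt n\,\epsilon$. Replace $g^*$ by $g^*g_a^{*T}g_a$, which does not change $X^*$. Lemma 5, and Lemma 4 applied to $g-g^*$, give

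$$\|Ng^*\|_F\le C\sqrt n\,\Delta\big(\delta+\eta\epsilon+\sqrt{\delta\epsilon}\big).$$

Write the output of Step 2 as $X=VV^T$, and take $H$ from Lemma 2 with $v=w$. Since $X^*$ is feasible, $\langle w\circ X^*+N,X-X^*\rangle\ge0$. Therefore

$$\frac\Delta8\|H\|_F^2\le\langle N,X-X^*\rangle=2\langle Ng^*U,H\rangle+\langle NH,H\rangle.$$

As $|H|\le2$, Lemma 4 implies

$$\frac\Delta8\|H\|_F\le2\|Ng^*\|_F+C\eta\Delta\|H\|_F+C\sqrt n\,\Delta\delta.$$

By (5), $\eta^2=C_0(q+q\sigma^2d/\sqrt\Delta)\le2C_0c$. For small $c$, the middle term can be absorbed on the left. Lemmas 2 and 3 now give

$$\operatorname{err}(g(t+1))\le\frac{12\|H\|_F}{\sqrt n}\le C\big(\delta+\eta\epsilon+\sqrt{\delta\epsilon}\big)\le\frac\epsilon2+C'\delta.$$

The theorem follows by induction from $\operatorname{err}(g(0))\le2\sqrt d$. ∎

*Proof of Theorem 2.* For (a), output any $\tilde g\in\mathcal G^n$ for which some $\tilde W$ satisfying (8) has $Y_{ij}=\tilde g_i\tilde g_j^T+\sigma\tilde W_{ij}$ outside a subgraph of maximum degree $k$. The truth is one such choice.

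Let $v$ indicate the edges on which both this representation and the true one hold. Then $1-v$ is a mask. With $\tilde X=\tilde g\tilde g^T$, we have

$$\tilde N:=v\circ(\tilde X-X^*)=\sigma\,v\circ(W-\tilde W).$$

Lemma 2 with $V=\tilde g$ gives

$$\frac\Delta4\|H\|_F^2\le2\langle v\circ X^*,X^*-\tilde X\rangle=\langle\tilde N,\tilde X-X^*\rangle\le\|H\|_F\big(\|\tilde N\tilde g\|_F+\|\tilde Ng^*\|_F\big).$$

By (8), $\|H\|_F\le C\sqrt n\,\delta$, and so $\operatorname{err}(\tilde g)\le C\delta$. Part (b) is proved in Appendix A.3. ∎

## 5 A Matching Low-Degree Lower Bound

Section 5.1 describes the adversary and states the result. Section 5.2 bounds cumulants of group ratios, Section 5.3 proves a counting lemma, and Section 5.4 combines the two.

### 5.1 Description of the Adversary and Main Result

Let $d\ge5$, $0<q<1$, $K=\lceil\log d\rceil$ and $M=4K/q$.

**Lemma 6.** *There is a random variable $\xi\in[-M,M]$ with $\Pr(\xi\ne1)\le q/2$ and $\mathbb E\xi^s=0$ for all odd $s\le K$. It satisfies $\mathbb E|\xi|^s\le qM^s$ for all $s\ge1$.*

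*Proof.* For an odd polynomial $P$ of degree at most $K$, Bernstein's inequality for the derivative gives

$$|P(1)|\le\frac K{\sqrt{M^2-1}}\max_{[-M,M]}|P|\le\frac q2\max_{[-M,M]}|P|.$$

By the Hahn–Banach and Riesz theorems, some signed measure $\mu$ on $[-M,M]$ with $\|\mu\|\le q/2$ has $\int P\,d\mu=-P(1)$ for all such $P$. Since $P$ is odd, we can reflect the negative part of $\mu$ and assume that $\mu\ge0$. Let $\xi$ have law $(\delta_1+\mu)/(1+\|\mu\|)$, where $\delta_1$ is the point mass at $1$. Then $\mathbb E|\xi|^s\le1+qM^s/2\le qM^s$. ∎

Draw the $g_i^*$ independently from the Haar measure on $SO(d)$. With independent copies $\xi_e$ of $\xi$, set

$$Y_e=\xi_eX_e^*+\sigma W_e,\qquad e\in E.\tag{11}$$

By the Chernoff bound, this obeys the corruption budget with probability at least $1-ne^{-q\Delta/6}$.

**Theorem 3.** *Let $G$ be any graph of maximum degree at most $\Delta$, and let $1\le D\le d-3$. Assume (11) and*

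$$\sigma^2\ge CD^{23}\log^2d\cdot\max\Big\{\frac1{q^2},\ \frac{\sqrt\Delta}{qd}\Big\}.\tag{12}$$

*Fix nodes $a\ne b$, and let $T$ be $X^*_{ab}$ or $X^*_{ab}\otimes X^*_{ab}$. Every estimator $f$ whose entries are polynomials of degree at most $D$ in $Y$ satisfies*

$$\mathbb E\|f(Y)-T\|_F^2\ge\mathbb E\|T-\mathbb ET\|_F^2-1.$$

The variance on the right is $d$ for the first target and $d^2-1$ for the second. So such polynomials do essentially no better than a constant, even if the ratio is requested only up to sign. The adversary does not depend on $D$. If $d$ is a power of $n$ and $\sigma^2$ exceeds the maximum in (12) by a power of $n$, then degrees up to a power of $n$ fail.

### 5.2 Cumulants of Group Ratios

In the rest of Section 5 we drop the stars. For tensor-valued random variables, $\kappa(\cdot,\dots,\cdot)$ is the tensor of joint cumulants of their entries.

**Lemma 7.** *Let $e_1,\dots,e_m$ be pairs of distinct nodes, with repetitions allowed. Then*

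$$\|\kappa(X_{e_1},\dots,X_{e_m})\|_F\le(8m^2)^md^{1-m/2}.$$

*If $m<d$, this cumulant vanishes unless the pairs form a connected multigraph with all degrees even.*

*Proof.* If the multigraph is disconnected, the cumulant vanishes by independence. Suppose that node $i$ has odd degree, and fix an entry of the cumulant. Among the indices belonging to $i$, some value occurs an odd number of times, and some other value does not occur. Negating these two rows of $g_i$ preserves the Haar measure and negates the entry. Hence the entry is zero.

For the bound, let $J$ range over the standard basis of skew-symmetric matrices, each with one entry $1$ and one entry $-1$. Let $\partial_{i,J}$ be the derivative along $g_i\mapsto e^{sJ}g_i$. Put

$$\mathcal L=-\sum_{i,J}\partial_{i,J}^2,\qquad\Gamma(\phi,\psi)=\sum_{i,J}\partial_{i,J}\phi\otimes\partial_{i,J}\psi.$$

For scalar functions and $\Psi=\sum_st_s\psi_s$, integration by parts gives $\mathbb E[(\mathcal L\phi)e^\Psi]=\sum_st_s\mathbb E[\Gamma(\phi,\psi_s)e^\Psi]$. Divide by $\mathbb Ee^\Psi$ and compare the coefficients of $t_1\cdots t_r$. For $r\ge1$, this gives

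$$\kappa(\mathcal L\phi,\psi_1,\dots,\psi_r)=\sum_{s=1}^r\kappa\big(\Gamma(\phi,\psi_s),(\psi_l)_{l\ne s}\big).\tag{13}$$

The identity extends entrywise to tensors.

Call a tensor-valued function $\phi$ *equivariant of order $p$* if its $p$ indices are labeled by nodes, and replacing $g_i$ by $hg_i$ applies $h$ to each index labeled $i$. Its Frobenius norm is then constant. Each $X_e$ is equivariant of order $2$, with norm $\sqrt d$.

On an equivariant function, $\mathcal L$ acts through the Casimir operator. This operator commutes with the group action, and its nonzero eigenvalues are at least $d-1$, the spectral gap of $SO(d)$. Hence $\phi-\mathbb E\phi=\mathcal L\tilde\phi$ for an equivariant $\tilde\phi$ with $\|\tilde\phi\|_F\le\|\phi\|_F/(d-1)$.

The tensor $\Gamma(\tilde\phi,X_e)$ is a sum of at most $p$ terms. Each applies

$$\sum_JJ\otimes J=\operatorname{vec}(I)\operatorname{vec}(I)^T-\mathrm{Swap}$$

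to an index of $\tilde\phi$ and an equally labeled index of $X_e$. This operator commutes with $h\otimes h$, so the result is equivariant of order $p+2$.

The swap produces a tensor of norm $\sqrt d\|\tilde\phi\|_F$. So does the first operator: contraction with one index of the orthogonal matrix $X_e$ preserves the norm, and $\|I\|_F=\sqrt d$. Therefore

$$\|\Gamma(\tilde\phi,X_e)\|_F\le\frac{2p\sqrt d}{d-1}\|\phi\|_F\le\frac{4p}{\sqrt d}\|\phi\|_F.$$

Start from $\phi=X_{e_1}$ and apply (13) a total of $m-1$ times, noting that constants do not affect cumulants of order at least two. We obtain $(m-1)!$ expectations, each of norm at most $\sqrt d\,(8m/\sqrt d)^{m-1}$. ∎

### 5.3 Gluing Cycles into Surfaces

**Lemma 8.** *Let $\pi$ partition a list of $m$ pairs into parts, each forming a connected multigraph with even degrees. Assume that the parts cannot be split into two nonempty families with no pair in common. If the list covers $v$ nodes, and exactly $o$ distinct pairs have odd multiplicity, then*

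$$m-2|\pi|\ge2v-4-5o.$$

*Proof.* Use an Euler tour to turn each part into a polygon, with sides labeled by pairs and corners labeled by nodes. Match the sides that carry the same pair, leaving one side unmatched for each pair of odd multiplicity. Glue matched sides so that the corner labels agree. This gives a compact surface, possibly disconnected and with boundary. Choose a matching with the fewest components.

We claim that there are at most $\max\{1,o\}$ components. Otherwise, some component $S$ has no unmatched side, and $S$ is not the only component. By assumption, some pair labels both a side $x$ of $S$ and a side $y$ of another component. Let $x'$ be the partner of $x$.

Ungluing $x$ from $x'$ leaves $S$ connected. If it did not, the polygons in the piece containing $x$ would sum modulo $2$ to a single pair, which contradicts their even degrees. Now glue $x$ to $y$, and glue $x'$ to the former partner of $y$ if there was one. This merges two components, contradicting minimality.

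The surface has at least $v$ vertices, $(m+o)/2$ edges and $|\pi|$ faces. Each component has Euler characteristic at most $2$. Thus $v-(m+o)/2+|\pi|\le2+2o$. ∎

### 5.4 Proof of Theorem 3

We use the following result of Schramm and Wein [21, Theorem 2.2]. Suppose that one observes $S+Z$, where $Z$ is standard Gaussian and independent of $(x,S)$, and $x$ is a scalar. Then every polynomial of degree at most $D$ has mean squared error for $x$ at least

$$\mathbb Ex^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!.$$

Here $\kappa_\alpha$ is the joint cumulant of $x$ and $\alpha_i$ copies of each coordinate $S_i$.

Apply this to $Y/\sigma$ and sum over the entries of $T$. It suffices to prove that

$$\sum_{t=1}^D\frac{\sigma^{-2t}}{t!}\sum_{e_1,\dots,e_t\in E}\big\|\kappa(T,\xi_{e_1}X_{e_1},\dots,\xi_{e_t}X_{e_t})\big\|_F^2\le1.\tag{14}$$

**Expansion.** Fix $e_1,\dots,e_t$. Append one or two copies of $ab$, according to the choice of $T$, to get a list $e_1,\dots,e_m$. Note that $m\le t+2<d$.

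Condition on $\xi$ and apply the law of total cumulance [4]. For the second target, also use the product rule

$$\kappa(xy,Z_\beta)=\kappa(x,y,Z_\beta)+\sum_{\beta'\sqcup\beta''=\beta}\kappa(x,Z_{\beta'})\kappa(y,Z_{\beta''}).$$

Up to the order of the indices, the cumulant in (14) equals

$$\sum_\pi c_\pi\bigotimes_{\beta\in\pi}\kappa(X_{e_s}:s\in\beta),\tag{15}$$

where $\pi$ runs over the partitions of $[m]$. The scalar $c_\pi$ is the joint cumulant of the monomials $\prod_{s\in\beta,\,s\le t}\xi_{e_s}$, taken after merging the parts that contain appended copies.

A nonzero term of (15) has three properties.

1. Each part is connected and has even degrees, by Lemma 7.
2. The parts cannot be split into two families with no pair in common. Otherwise $c_\pi=0$ by independence.
3. Every multiplicity in $e_1,\dots,e_t$ is even or exceeds $K$. Otherwise each term in the moment expansion of $c_\pi$ contains a vanishing odd moment of $\xi$.

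**Size of one cumulant.** Let $v$ be the number of nodes in the full list, and let $r$ be the number of distinct edges among $e_1,\dots,e_t$. The full list is connected, and property 3 excludes multiplicity one. Hence

$$2(v-2)\le2r\le t,\qquad t\ge2,\qquad m,v\le2t.\tag{16}$$

Let $o'$ count the edges of odd multiplicity in $e_1,\dots,e_t$, so that $o'\le t/K$. The corresponding count $o$ for the full list is at most $o'+1$. Also $o\ne1$, because all degrees are even. Thus $o\le2o'$, and Lemma 8 gives

$$d^{2|\pi|-m}\le d^{-2(v-2)}d^{10t/K}\le d^{-2(v-2)}e^{10t}.$$

The moment expansion of $c_\pi$, the inequality $\mathbb E|\xi|^s\,\mathbb E|\xi|^{s'}\le\mathbb E|\xi|^{s+s'}$, and Lemma 6 show that $|c_\pi|\le m^{2m}q^rM^t$. There are at most $m^m$ partitions. By Lemma 7 and (16), the squared norm of (15) is at most

$$(8m^5)^{2m}q^{2r}M^{2t}d^{-2(v-2)}e^{10t}\le(CD^{20}M^2)^t(q/d)^{2(v-2)}.$$

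**Summation.** The node set can be grown from $\{a,b\}$ by adding one neighbor at a time. So at most $(v\Delta)^{v-2}v^{2t}\le\Delta^{v-2}(2D)^{3t}$ lists contribute for given $t$ and $v$. Since $2(v-2)\le t$, the left side of (14) is at most

$$\sum_{t\ge2}\left(\frac{CD^{23}M^2}{\sigma^2}\max\Big\{1,\frac{q\sqrt\Delta}d\Big\}\right)^t.$$

Recall that $M=4\lceil\log d\rceil/q$. If the constant in (12) is large enough, the ratio of this series is at most $1/2$. This proves (14). ∎

## 6 Cycle Consistency in Very High Dimension

The term $1/q^2$ in (12) has no counterpart in Theorem 1. The next result shows that hardness does require some additional condition. For fixed $q$ on the complete graph, it passes the bound $\sigma^2d\lesssim\sqrt n$ of (5) and approaches the statistical limit $\sigma^2d\asymp n$.

**Theorem 4.** *Fix an integer $\ell\ge2$ and $\varepsilon>0$. There is $\gamma=\gamma(\ell,\varepsilon)>0$ with the following property. Let $G$ be complete with $\Delta=n$, and assume that*

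$$q\le\gamma,\qquad d\ge n^\ell,\qquad\sigma^2d\le\gamma\,n^{1-1/\ell}.$$

*Then a polynomial-time algorithm achieves $\operatorname{err}^2\le\varepsilon d$, with probability tending to one as $n\to\infty$.*

*Proof.* We may take $\gamma\le1$. For a closed walk $L$ of length $2\ell$, let $Y_L$ be the product of the measurements along $L$. The mean $\mu_L=\mathbb E\operatorname{Tr}Y_L^0$ does not depend on $g^*$ and can be computed by Wick's formula. Call $L$ *inconsistent* if

$$|\operatorname{Tr}Y_L-\mu_L|>\omega:=\sqrt n\,(1+\sigma^2d)^\ell.$$

Note that $\omega\le2^\ell d/\sqrt n$. While an inconsistent walk remains, the algorithm deletes all of its edges. It then runs Steps 2 and 3 with unit weights on the remaining edges.

The gradient of $\operatorname{Tr}Y_L^0$ with respect to $W$ has norm at most $2\ell\sigma\sqrt d\max_{e\in L}\|Y_e^0\|^{2\ell-1}$. The Gaussian $L^r$ Poincaré inequality therefore gives

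$$\|\operatorname{Tr}Y^0_L-\mu_L\|_{L^r}\le C_{\ell,r}(1+\sigma^2d)^\ell.$$

Take $r=4\ell+4$ and a union bound over the at most $n^{2\ell}$ walks. With high probability, no walk is inconsistent for $Y^0$. Each deletion then removes a corrupted edge. So the set $R$ of deleted or corrupted edges has size at most $(2\ell+1)qn^2$.

Let a subscript $S$ denote restriction of a block matrix to the edge set $S$. For every fixed $S$ of at most this size,

$$\sum_{L\subseteq S}\mu_L=\mathbb E\operatorname{Tr}(Y_S^0)^{2\ell}\le C_\ell\big(n^{2\ell-2}|S|d+nd(\sigma^2nd)^\ell\big)\le C_\ell'\gamma\,dn^{2\ell}.$$

Here we used the triangle inequality for the Schatten norm, $\|X_S^*\|\le n$, and $\mathbb E\|W_S\|^{2\ell}\le C_\ell(nd)^\ell$. The resulting inequality for the numbers $\mu_L$ is deterministic, so it also applies to data-dependent sets.

Let $B$ be the set of surviving corrupted edges. Expanding the trace over closed walks shows that both $Z=Y_B$ and $Z=Y^0_R$ satisfy

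$$\operatorname{Tr}Z^{2\ell}\le C'_\ell\gamma\,dn^{2\ell}+\omega n^{2\ell}=(C'_\ell\gamma+o(1))\,dn^{2\ell}.$$

Every $X$ feasible in Step 2 has $\|X\|\le n$ and $\operatorname{Tr}X=nd$. Hölder's inequality for Schatten norms gives $|\langle Z,X\rangle|\le\gamma'n^2d$, where $\gamma'=(C'_\ell\gamma+o(1))^{1/(2\ell)}$.

The retained data matrix equals $X^*-I+\sigma W-Y_R^0+Y_B$, and $\sigma\|W\|=o(n)$ with high probability. The maximizer $X$ therefore satisfies

$$\|X-X^*\|_F^2\le2\langle X^*,X^*-X\rangle\le(8\gamma'+o(1))n^2d.$$

Lemma 3 completes the proof for small enough $\gamma$. ∎

## 7 Conclusion

Adversarial corruption adds only a dimension-free term to the minimax error of synchronization. It also introduces a computational condition, $\Delta\gtrsim q^2\sigma^4d^2$. For $SO(d)$ and $O(d)$, this condition is sufficient for an efficient algorithm. Up to logarithmic factors, it is necessary for low-degree polynomials throughout the regime $\Delta\ge d^2/q^2$.

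Several questions remain. Theorem 3 concerns low-degree polynomials, so it is evidence of hardness for general algorithms and not a proof of it. When $q\sigma<1$ and (5) fails, Theorem 4 shows that cycles can help, but we have not found the exact threshold. Our upper bounds apply to permutations, while our lower bounds do not. Finally, the semidefinite programs in Algorithm 1 are large, and a message passing implementation of (3) would be needed in practice.

## Appendix A Supplementary Proofs

### A.1 Proof of Lemma 1

**The tensor bound.** Write $\mathcal T(\Sigma^0)=S+H$, where $S$ has blocks $X^*_{ij}\otimes X^*_{ij}$ on edges. Then $\|S\|\le\Delta$. The blocks of $H$ are centered and independent up to symmetry. Their norms satisfy

$$b_{ij}:=\|H_{ij}\|\le2\sigma\|W_{ij}\|+\sigma^2(\|W_{ij}\|^2+d).$$

Thus $\|b_{ij}\|_{L^p}\le Cp(1+\sigma^2d)$ for $p\ge1$.

Let $r=2\lceil\log(nd)\rceil$. Symmetrize with independent signs $\epsilon_{ij}$, which costs a factor of $2$ in $L^r$. Only closed walks that use every edge an even number of times survive the expectation over the signs. Hence

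$$\mathbb E_\epsilon\operatorname{Tr}(\epsilon\circ H)^r\le d^2\,\mathbb E_\zeta\operatorname{Tr}(\zeta\circ b)^r,$$

where $\zeta\circ b$ is the symmetric $n\times n$ matrix with entries $\zeta_{ij}b_{ij}$, and the $\zeta_{ij}$ are independent standard Gaussians.

Bandeira and van Handel [2, Theorem 1.1] proved that

$$\mathbb E_\zeta\|\zeta\circ b\|\le C\Big(\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\sqrt{\log n}\,\max_{ij}b_{ij}\Big).$$

By Gaussian concentration, the same bound holds for the $L^r$ norm, with $r$ in place of $\log n$.

Next we average over $b$. Rosenthal's inequality states that $\|\sum Z_j\|_{L^r}\le C(\sum\mathbb EZ_j+r\|\max Z_j\|_{L^r})$ for independent $Z_j\ge0$. We apply it to $Z_j=b_{ij}^2$. Maxima over at most $n^2$ variables cost a constant factor in $L^r$, and $(nd^2)^{1/r}\le C$. We obtain

$$(\mathbb E\|H\|^r)^{1/r}\le C(1+\sigma^2d)(\sqrt\Delta+r^{3/2})\le C'(1+\sigma^2d)\sqrt\Delta,$$

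using (1). For large $C_0$, Markov's inequality gives $\|\mathcal T(\Sigma^0)\|\le\tau$ except with probability $1/(2n)$.

**The remaining bounds.** For a set $B$ of oriented edges, consider the four-linear form

$$\sum_{ij\in B}\Big(\langle W_{ij},A_iF_j^T\rangle\langle W_{ij},A_i'F_j'^T\rangle-\langle A_iF_j^T,A_i'F_j'^T\rangle\Big).$$

Each argument ranges over the unit ball of a normed space of dimension $nd^2$. The supremum of the form is at most twice its maximum absolute value over $1/8$-nets, each of size at most $17^{nd^2}$.

For fixed arguments, group the two orientations of each edge. The resulting terms are independent and centered, with bounded subexponential norms. By Bernstein's inequality, their sum is at most $C(\sqrt{|B|s}+s)$ in absolute value, except with probability $2e^{-s}$.

Taking all oriented edges and $s=Cnd^2$ proves (6). There are at most $(e/q)^{2kn}$ sets $B$ with out-degrees at most $2k$. Taking $s=Cn(d^2+k\log(e/q))$ shows that all of them satisfy

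$$\sum_{ij\in B}\langle W_{ij},A_iF_j^T\rangle^2\le Cn\big(d^2+k\log(e/q)\big).$$

Every mask is a convex combination of the indicators of such sets. This proves (7).

For fixed $A,F$ with $\|A\|_F\le1$ and $|F|\le1$, the variable $\langle WF,A\rangle$ is Gaussian with variance at most $2\Delta$. The same net argument gives $\|WF\|_F\le Cd\sqrt{n\Delta}$ uniformly. Cauchy–Schwarz at each node and (7) give $\sigma^2\|(u\circ W)F\|_F^2\le Cn\Delta^2\delta^2$. Together these prove (8). With large constants, the net arguments fail with total probability at most $1/(2n)$. ∎

### A.2 Extension of Lemma 4 to Arbitrary Width

We adapt Rietz's truncation argument [20]. Suppose that $\|NF\|_F\le a\|F\|_F+b|F|$ for width $d$. Let

$$\beta=\sup\{\|NF\|_F-2a\|F\|_F:\ |F|\le1\},$$

where the supremum is over all widths. It is finite and nonnegative.

Fix $F$ of width $r$ with $|F|\le1$. Let $Z\in\mathbb R^{r\times d}$ have independent $N(0,1/d)$ entries. Split $FZ=F'+F''$, where $F'$ retains the blocks of operator norm at most $100$. Since $\mathbb E\|F_jZ\|\le2$, each block belongs to $F''$ with probability at most $1/50$. Also $\mathbb E\|x^TF_jZ\|^4\le3\|x^TF_j\|^4$ for every vector $x$. Cauchy–Schwarz then yields

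$$\mathbb EF''_jF_j''^T\preceq\tfrac14F_jF_j^T.$$

Choose a deterministic $\tilde F$ with $\tilde F\tilde F^T=\mathbb EF''F''^T$. Then $|\tilde F|\le1/2$ and $\|\tilde F\|_F\le\|F\|_F/2$. By Minkowski's inequality,

$$\|NF\|_F=(\mathbb E\|NFZ\|_F^2)^{1/2}\le a\|F\|_F+100b+\|N\tilde F\|_F\le2a\|F\|_F+100b+\beta/2.$$

Hence $\beta\le200b$, as required. ∎

### A.3 Proof of Theorem 2(b)

It suffices to prove the bound for each of the two terms separately. In both cases we draw the $g_i^*$ independently from a prior on $SO(d)$, and bound the Bayes risk of $X_{ij}^*$ for each $i\ne j$.

**The noise term.** At least half of the skew-symmetric sign matrices have norm at most $C\sqrt d$. A greedy packing gives at least $\max\{2,e^{cd^2}\}$ of them, at mutual Frobenius distances of order $d$. Use the uniform prior on their exponentials $e^{sA}$, where $s=c\min\{d^{-1/2},\sigma/\sqrt\Delta\}$. The exponential map is bi-Lipschitz in Frobenius norm on the operator ball of radius $1/4$. So these rotations have mutual distances of order $sd$.

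Use no corruption, and reveal all group elements except $g_i^*$. The hypotheses for $g_i^*$ have pairwise Kullback–Leibler divergences at most $C\Delta s^2d^2/\sigma^2$. Fano's inequality, or Le Cam's when $d$ is bounded, gives risk at least $cs^2d^2\ge c'\min\{d,\sigma^2d^2/\Delta\}$.

**The corruption term.** Choose $Q\in SO(d)$ with $\|Q-I\|_F=s:=c\min\{\sqrt d,q\sigma\}$, and use the uniform prior on $\{I,Q\}$. Given $g^*$, each clean measurement is within total variation $q/2$ of the law of $I+\sigma W_{ij}$. By maximal coupling on each edge, the adversary can make the data independent of $g^*$.

Since $q\Delta\ge C\log n$, this respects the budget with probability at least $3/4$. Otherwise the adversary does nothing. An estimate independent of $g^*$ misses $X^*_{ij}$ by at least $s/2$ with probability at least $1/2$. The risk is therefore at least $s^2/16$. ∎
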